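\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=orange,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\SW}{\mathrm{SW}}

\title{\LARGE\bf Diffusion Model for Manifold Data:\\ One Quadrature Rule for All Noise Levels}
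\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models learn a $\beta$-H\"older density on a $d$-dimensional manifold in $\RR^D$ at rates whose exponents involve $d$ and not $D$. Zhang, Huang, Zhao, Wang and Chen obtained such rates from two constructions of a score network: one for large noise, and one for small noise that expands around the projection onto the manifold. This paper gives a short proof with one construction. We cut the manifold into polynomial patches and let the network apply a Gauss quadrature rule on each patch, with nodes that move with the input. The projection and the curvature expansion are not needed. The network has $\tO(D\epsilon^{-d/\beta})$ weights and squared error $\mathcal{O}(D\epsilon^2/h_t)$ at noise variance $h_t$. We then derive the score estimation rate and, for $d\ge2$ and a two-branch network, the Wasserstein rate $\tO(D^{3/2}n^{-(\beta+1)/(d+2\beta)})$. All three error bounds carry a smaller power of $D$ than the original ones.
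\end{abstract}

\section{Introduction}

A diffusion model corrupts data with Gaussian noise, learns the score of the corrupted distribution with a neural network, and generates samples by running the corruption backward. When the data lie on a low-dimensional manifold, one expects the cost of learning to be set by the dimension of the manifold. Zhang et al.~\cite{ZHZWC} establish a result of this kind. For a $\beta$-H\"older density on a smooth $d$-dimensional manifold, their main theorem decomposes the score, approximates it by a ReLU network with $\tO(\epsilon^{-d/\beta})$ weights, and gives the Wasserstein rate $\tO(n^{-(\beta+1)/(d+2\beta)})$, with polynomial factors in the ambient dimension.

Most of their proof concerns approximation at small noise. There the Gaussian kernel is narrower than any grid the network can afford. The kernel is therefore expanded around the nearest point of the manifold. This produces a curvature term, which is expanded in tensor powers, and the nearest point itself has to be computed by a network. A second construction treats large noise. The usual passage to the Wasserstein distance adds another layer, since it calls for an estimation bound on each dyadic time interval \cite{OAS}. These steps suggest two questions.

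\medskip
\noindent{\bf Q1}: {\it Can a single construction approximate the score at every noise level, without computing the projection onto the manifold?}

\smallskip
\noindent{\bf Q2}: {\it Can the Wasserstein rate be proved without a separate estimation bound for each time scale?}

\subsection{Contribution}

We answer both questions affirmatively. For {\bf Q1}, write a piece of the manifold as a graph over a tangent plane. The coordinate of a point is then a \emph{linear} function of that point. Under noise of size $\sigma$, the same linear function of the noisy point locates the clean coordinate up to about $\sigma$, whatever the curvature. Hence each integral in the score can be restricted to a small box whose corners are simple functions of the input. On a polynomial patch the integrand is entire, and a quadrature rule with polylogarithmically many nodes evaluates it.

For {\bf Q2}, we show that at large noise the trained network reproduces the score of the \emph{empirical} distribution. At those noise levels the smoothed empirical distribution is already accurate enough. The results are summarized below.

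\begin{theorem}[Informal]
Under the assumptions of \cite{ZHZWC},
\begin{enumerate}
\item the score has the large noise and small noise decompositions found there (Lemma~\ref{lem:decomp});
\item a ReLU network with $\tO(D\epsilon^{-d/\beta})$ nonzero weights approximates the score with squared error $\mathcal{O}(D\epsilon^2/h_t)$ (Theorem~\ref{thm:approx});
\item denoising score matching has squared error $\tO(D^2n^{-\frac{2\beta}{d+2\beta}})$ (Theorem~\ref{thm:score}) and, for $d\ge2$, Wasserstein error $\tO(D^{3/2}n^{-\frac{\beta+1}{d+2\beta}})$ (Theorem~\ref{thm:dist}).
\end{enumerate}
\end{theorem}

Two qualifications concern the Wasserstein bound. For $d=1$ the rate printed in \cite{ZHZWC} is unattainable, and we prove the correct rate $n^{-1/2}$. Also, we train over networks with two branches joined by a time switch. This is the architecture described in \cite[Section~4.1]{ZHZWC}, with a steeper switch, and it meets their size bounds. We do not prove the Wasserstein bound for the minimizer over all sparse networks of that size. Section~\ref{sec:dist} discusses both points.

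No result of \cite{ZHZWC}, and no other score approximation or estimation theorem, is used. Apart from classical analysis and geometry, we rely on the ReLU network for multiplication and on Girsanov's formula for the reversed diffusion.

\subsection{Related Work}

Oko et al.~\cite{OAS} prove nearly minimax rates for diffusion models on cubes and linear subspaces. Tang and Yang~\cite{TY} treat smooth manifolds. Azangulov et al.~\cite{ADR} make the dependence on $D$ logarithmic, which is better than ours, using an architecture built on a preliminary estimate of the manifold. Besides \cite{ZHZWC}, the closest work is that of Fu et al.~\cite{FSLN}. They keep the two noise regimes, compute the projection by Gauss--Newton iterations, and obtain the Wasserstein rate for $d>2$ with a factor $D^{\mathcal{O}_\beta(d)}$. Mu et al.~\cite{Mu} allow arbitrary compactly supported distributions, at a network size that grows as a power of the inverse stopping time. Gao and Jiao~\cite{GJ} use analyticity of the denoiser for full-dimensional data, with a separate small noise construction on the cube.

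Several of our ingredients have appeared before. Kwon et al.~\cite{KKOC} place a Gauss--Legendre rule with input-dependent nodes inside a score network on a cube. They apply it to the H\"older density itself, so it has polynomially many nodes and calls for weight sharing. Piecewise polynomial densities and clipped domains of integration are used in \cite{OAS}, and polynomial patches in \cite{TY,ADR,YP}. Gao and Jiao also begin by bounding the effect of a change of density on the denoiser, and Mu et al.\ use the same softmax normalization as we do. Moment matching by Carath\'eodory's theorem is a standard device for Gaussian mixtures \cite{GV}, and the envelope integral in Lemma~\ref{lem:quad} is a sum of Wills functionals \cite{Vitale}. On the statistical side, networks that imitate the empirical score appear in \cite{FL}, $\chi^2$ bounds for smoothed empirical measures in \cite{GGNP}, and multiscale Wasserstein bounds in \cite{WB}. Our score estimation argument is the usual Bernstein argument; compare \cite{SH,YP}. What we add is the moving rule on graph patches with its dimension-free $L^1$ analysis, and the comparison argument for the two-branch minimizer.

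\paragraph{Notation} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\odot$ for the entrywise product, and $\psi_\#$ for push-forward by $\psi$. The largest integer strictly below $\beta$ is $\lfloor\beta\rfloor$. The vector $Z$ is standard Gaussian in $\RR^D$, and $\phi_\sigma$ is the density of $\sigma Z$. For $a\ge0$, the map $\clip_a(u)=\relu(u+a)-\relu(u-a)-a$ truncates each coordinate to $[-a,a]$.

\section{Preliminary: Graph Chart and Diffusion Model}

\subsection{Graph Chart and Density}\label{sec:chart}

Let $\cM\subset\RR^D$ be a compact $C^\infty$ submanifold of dimension $d$ without boundary, with volume measure $\vol$. Its reach is at least $\tau$ if every point at distance less than $\tau$ from $\cM$ has a unique nearest point in $\cM$.

There is a radius $\tau_0\in(0,1]$ with the following property. Let $x_k\in\cM$, and let the columns of $A_k\in\RR^{D\times d}$ be an orthonormal basis of the tangent space at $x_k$. Then there is a smooth map $\psi_k$ from the open ball of radius $\tau_0$ around $A_k^\top x_k$ into $\cM$, whose image contains all points of $\cM$ at distance less than $\tau_0$ from $x_k$, such that
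\begin{equation}\label{eq:graph}
A_k^\top\psi_k(u)=u\qquad\text{and}\qquad\|\nabla\psi_k(u)\|_{\rm op}\le2.
\end{equation}
The existence of $\tau_0$ follows from the inverse function theorem and compactness, and the proofs use nothing more. One may take $\tau_0=\min\{\tau,1\}/8$; see \cite[Section~2.2]{ADR} and \cite[Propositions~6.2 and~6.3]{NSW}.

Fix a maximal $\tau_0/4$-separated set $x_1,\dots,x_K$ in $\cM$ and a smooth partition of unity $(\rho_k)$, with $\rho_k$ supported within $\tau_0/2$ of $x_k$. Let $U_k\subset\RR^d$ be the closed ball of radius $\tau_0/2$ around $A_k^\top x_k$. The sets $\psi_k(U_k)$ cover $\cM$. If the data distribution $P$ has density $p_{\rm data}$ with respect to $\vol$, then
\begin{equation}\label{eq:atlas}
P=\sum_{k=1}^K(\psi_k)_\#(F_k\ud u),\qquad F_k=\big((\rho_kp_{\rm data})\circ\psi_k\big)\sqrt{\det(\nabla\psi_k^\top\nabla\psi_k)},
\end{equation}
and $F_k$ vanishes outside $U_k$. Since $A_k^\top\nabla\psi_k=I_d$, the determinant is at least one, so $(\psi_k)_\#\ud u\le\vol$.

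\subsection{Diffusion Model}

The forward process $\mathrm{d}X_t=-\frac12X_t\ud t+\mathrm{d}B_t$ satisfies $X_t=\alpha_tX_0+\sqrt{h_t}Z$, where $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. Note that $1/h_t\le1+1/t$. When $X_0\sim\mu$, we write $\mu_t$ for both the law and the density of $X_t$. For $\mu=P$ we write $P_t$ and $p_t$. Given times $0<t_0<T$, the denoising loss and the score error of a function $s$ are
\[
\ell(x;s)=\int_{t_0}^T\EE\Big\|s(\alpha_tx+\sqrt{h_t}Z,t)+\frac{Z}{\sqrt{h_t}}\Big\|^2\ud t,\qquad
\cR_\mu(s)=\int_{t_0}^T\|s(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\ud t.
\]
Differentiating the Gaussian kernel gives $\nabla\log\mu_t(X_t)=-\EE[Z\mid X_t]/\sqrt{h_t}$. Orthogonality of conditional expectation then yields the identity of \cite{Vincent}:
\begin{equation}\label{eq:vincent}
\textstyle\int\ell(x;s)\ud\mu(x)-\cR_\mu(s)\quad\text{does not depend on }s.
\end{equation}
The estimator $\hat s$ is a measurable minimizer, over a network class, of the average of $\ell(\cdot\,;s)$ over $n$ independent samples from $P$. New samples are drawn from
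\begin{equation}\label{eq:sampler}
\mathrm{d}\hat Y_v=\Big[\tfrac12\hat Y_v+\hat s(\hat Y_v,T-v)\Big]\ud v+\mathrm{d}\overline B_v,\qquad\hat Y_0\sim{\sf N}(0,I_D).
\end{equation}
We put $\hat X_t=\hat Y_{T-t}$ and denote its law, given the data, by $\hat P_t$. The estimate of $P$ is $\hat P_{t_0}$. As in \cite{ZHZWC}, a score network receives $(x,t,\alpha_t,h_t)$ as input, and we regard it as a function on $\RR^D\times[t_0,T]$.

\section{Structure and Stability of Score Function}\label{sec:structure}

Throughout, we use the variables $y=x/\alpha_t$ and $\sigma^2=h_t/\alpha_t^2=e^t-1$. For a nonzero finite positive measure $\nu$ on $\cM$, define its \emph{denoiser} $m_\nu$ by
\[
\int G_y\ud\nu=(\nu*\phi_\sigma)(y)\cdot\big(1,m_\nu(y)\big),\qquad\text{where}\quad G_y(x_0)=\phi_\sigma(y-x_0)\cdot(1,x_0)\in\RR^{1+D}.
\]
For a probability measure $\mu$ we have $m_\mu(y)=\EE[X_0\mid X_t=x]$, and therefore
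\begin{equation}\label{eq:tweedie}
\nabla\log\mu_t(x)=\frac{\alpha_tm_\mu(y)-x}{h_t}.
\end{equation}
The decompositions of \cite{ZHZWC} follow directly from this formula. We record them because they form the first part of their theorem. They are not used later.

\begin{lemma}[Decompositions]\label{lem:decomp}
(i) Let $P=\sum_kP^{(k)}$ be a finite sum of nonzero positive measures, such as the localizations of $P$ to the charts of an atlas. Let $\Pi_k$ be any points, such as the projections of $x$ onto the scaled tangent planes. With $w_k=(P^{(k)}*\phi_\sigma)(y)/(P*\phi_\sigma)(y)$,
\[
\nabla\log p_t(x)=\sum_kw_k\Big(\frac{\alpha_tm_{P^{(k)}}(y)-\Pi_k}{h_t}-\frac{x-\Pi_k}{h_t}\Big).
\]
(ii) Let $x$ be at distance less than $\alpha_t\tau$ from $\alpha_t\cM$, with nearest point $\Pi=\Pi(x)$. Then $\nabla\log p_t(x)=s_\cM-(x-\Pi)/h_t$, where
\[
s_\cM=\frac{\alpha_tm_P(y)-\Pi}{h_t}=\nabla_x\log\int\exp\Big(-\frac{\|\Pi-\alpha_tx_0\|^2+2\langle x-\Pi,\Pi-\alpha_tx_0\rangle}{2h_t}\Big)\ud P(x_0).
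\]
\end{lemma}

The property we do use is that the denoiser is stable under a small relative change of the density.

\begin{lemma}[Stability]\label{lem:stable}
If $\mathrm{d}\nu=(1+g)\ud P$ with $|g|\le\xi\le1/2$, then $\|m_\nu-m_P\|_{L^2(P*\phi_\sigma)}^2\le4D\xi^2\sigma^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:structure}.

\section{Approximating Score Function by Quadrature}\label{sec:approx}

We work under two of the three assumptions of \cite{ZHZWC}. Their assumption on exponential charts is not needed.

\begin{assumption}[Data Domain]\label{as:domain}
The manifold $\cM$ is as in Section~\ref{sec:chart}, has reach at least $\tau>0$, and lies in $[-B_\cM,B_\cM]^D$.
\end{assumption}

\begin{assumption}[Data Distribution]\label{as:density}
The density $p_{\rm data}$ is $\beta$-H\"older in smooth charts for some $\beta>0$, and $C_f^{-1}\le p_{\rm data}\le C_f$.
\end{assumption}

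The functions $F_k$ in \eqref{eq:atlas} are then $\beta$-H\"older, and we let $C_F$ bound their H\"older norms. Fix any $c\ge2$, which will determine the range of times. \emph{From now on, $C$ and $c_0$ denote positive constants that depend only on $d,\beta,c,B_\cM,C_f,C_F$ and $K$}, and $C$ may change from line to line. For a target accuracy $\epsilon$, set
\[
r=\epsilon^{1/\beta},\qquad\delta=\epsilon^{2c},\qquad\omega=\sqrt{2\log(1/\delta)},\qquad k_0=\lceil3c\beta\rceil,\qquad\Lambda=\log(D/\epsilon).
\]
Let $\Gamma\ge1$ bound the Euclidean norms of the partial derivatives of orders $1$ to $k_0+1$ of each $\psi_k$, within distance $3\tau_0/4$ of $A_k^\top x_k$. We call $\epsilon$ sufficiently small if
\begin{equation}\label{eq:small}
r\le c_0\min\{\tau_0,1/\Gamma\}
\end{equation}
for a small constant $c_0$.

Let $\cF(L,W,S,B,R)$ be the class of ReLU networks of depth $L$ and width at most $W$, with at most $S$ nonzero parameters, each of magnitude at most $B$, and with output norm at most $R$. Following \cite[Appendix~C.1]{ZHZWC}, we use the subclass
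\begin{equation}\label{eq:envelope}
\tF=\big\{s\in\cF(L,W,S,B,R):\ \|s(x,t)\|_\infty\le2\omega/\sqrt{h_t}\ \text{ for all }x\in\RR^D,\ t\in[t_0,T]\big\}.
\end{equation}

\begin{theorem}[Score Approximation]\label{thm:approx}
Suppose Assumptions~\ref{as:domain} and~\ref{as:density} and condition \eqref{eq:small} hold, and let $\epsilon^c\le t_0<T\le c\log(1/\epsilon)$. Take
\[
L=\lceil C\Lambda^C\rceil,\qquad W=S=\lceil CD\epsilon^{-d/\beta}\Lambda^C\rceil,\qquad B=2,\qquad R=2\omega\sqrt{D/h_{t_0}}.
\]
Then some $\bar s\in\tF$ satisfies
\[
\|\bar s(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2\le\frac{CD\epsilon^2}{h_t}\qquad\text{for all }t\in[t_0,T].
\]
\end{theorem}

At large noise the same class approximates the score of any distribution on $\cM$. We will apply this to the empirical distribution.

\begin{proposition}\label{prop:any}
In the setting of Theorem~\ref{thm:approx}, for every probability measure $\mu$ on $\cM$ there is $s_\mu\in\tF$ with $\|s_\mu(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\le CD\epsilon^c/h_t$ for all $t\in[t_0,T]$ with $t\ge r^2$.
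\end{proposition}

Both statements are proved in Appendix~\ref{app:approx}. Two remarks compare Theorem~\ref{thm:approx} with \cite{ZHZWC}, where $t_0$ and $\epsilon$ are both powers of $1/n$.

\paragraph{Dependence on Ambient Dimension} The bounds in \cite{ZHZWC} are $\tO(D^{2\gamma+d+2}\epsilon^2/h_t)$ for the error, $\tO(\gamma D^\gamma\epsilon^{-d/\beta})$ for the size and $\tO(\gamma^3)$ for the depth, where the integer $\gamma\ge1$ grows as the reach shrinks. Theorem~\ref{thm:approx} implies these, and their bounds on $W$ and $B$, for every $\gamma\ge1$. In particular, curvature need not affect the power of $D$.

\paragraph{Role of Curvature} The geometry enters the constants through $K$ and $C_F$, and it enters the threshold \eqref{eq:small} through $\tau_0$ and $\Gamma$. A volume comparison bounds $K$ by $\vol(\cM)\tau_0^{-d}$ times a function of $d$. The reach does not control higher derivatives of the charts. Such derivatives, and the analogue of $C_F$, are also among the hidden constants of \cite{ZHZWC}. If they are bounded only coordinatewise, then $\Gamma=\mathcal{O}(\sqrt D)$ and \eqref{eq:small} asks for $r$ of order at most $D^{-1/2}$, as does the smallness condition there.

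\subsection{Construction for Theorem~\ref{thm:approx}}\label{sec:construction}

The construction has three steps. In all of them $\sigma^2$ ranges over $[\epsilon^c,\epsilon^{-c}]$, which covers $t\in[t_0,T]$.

\medskip
\noindent$\bullet$ {\bf Step 1. Polynomial patches.} Tile $\RR^d$ by closed cubes of side $r$. Enumerate by $j=1,\dots,J$ the pairs formed by a chart $k$ and a cube that meets $U_k$, so that $Jr^d\le C$. Write $Q_j$ for the cube, $u_j$ for its center, and $A_j,\psi_j,F_j$ for the objects attached to its chart. By \eqref{eq:small}, $Q_j$ lies in the ball on which $\Gamma$ was defined. Let $f_j$ and $q_j$ be the Taylor polynomials at $u_j$ of $F_j$ and $\psi_j$, of degrees $\lfloor\beta\rfloor$ and $k_0$. On $Q_j$,
\begin{equation}\label{eq:taylor}
|f_j-F_j|\le C\epsilon,\qquad\|q_j-\psi_j\|\le C\Gamma r^{k_0+1}\le C\epsilon^{3c},\qquad A_j^\top q_j(u)=u.
\end{equation}
The last identity holds because $A_j^\top q_j$ is a Taylor polynomial of the identity map $A_j^\top\psi_j$. Put
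\[
\bar\nu=\sum_j(\psi_j)_\#(f_j\mathbf 1_{Q_j}\ud u).
\]
By \eqref{eq:atlas} and \eqref{eq:taylor}, $|\bar\nu-P|\le C\epsilon\,\vol\le C\epsilon P\le P/2$. Thus $\bar\nu$ is a positive measure to which Lemma~\ref{lem:stable} applies. This is the only step that costs an error of order $\epsilon$.

\medskip
\noindent$\bullet$ {\bf Step 2. Quadrature with moving nodes.} We measure errors against the envelope
\[
\Phi(y)=\sum_j\sup_{x\in E_j}\phi_\sigma(y-x),\qquad E_j=\{\operatorname{Re}q_j(u):u\in\CC^d,\ \|u-u_j\|_\infty\le2r\}.
\]

\begin{lemma}[Quadrature]\label{lem:quad}
There are $\eta=\epsilon^{C}$ and an integer $N\le C\log(1/\epsilon)$, both independent of $\sigma$, such that $\eta\int\Phi\le\delta$ and the following holds. Let $V\subset Q_j$ be an axis-parallel box with sides at most $2\omega\sigma$. Let $\lambda,\lambda'$ be positive measures on $V$, of mass at most one, that agree on all polynomials of degree less than $N$ in each variable. Then for $f\in\{f_j,1\}$ and every $y\in\RR^D$,
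\[
\Big\|\int_Vf(u)\,G_y(q_j(u))\ud(\lambda-\lambda')(u)\Big\|_\infty\le\frac{\eta\,\Phi(y)}{J}.
\]
\end{lemma}

Project the two points $A_j^\top y\pm\omega\sigma(1,\dots,1)$ coordinatewise onto $Q_j$, and write the results as $v_j\pm l_j$. They are opposite corners of a box $V_j(y)\subset Q_j$ with sides at most $2\omega\sigma$. Up to a Lebesgue null set,
\[
V_j(y)=\{u\in Q_j:\|u-A_j^\top y\|_\infty\le\omega\sigma\}.
\]
Let $(z_i,\varpi_i)_{i\le N^d}$ be the nodes and weights of the tensor Gauss--Legendre rule on $[-1,1]^d$. Its weights are positive, and it is exact for polynomials of degree less than $N$ in each variable. Moving the rule to $V_j(y)$ gives the \emph{atoms}
\begin{equation}\label{eq:atoms}
x_{ji}=q_j(v_j+l_j\odot z_i),\qquad w_{ji}=\varpi_i\,l_{j,1}\cdots l_{j,d}\,f_j(v_j+l_j\odot z_i),
\end{equation}
which are functions of $(y,\sigma)$.

\begin{lemma}[Moving nodes]\label{lem:moving}
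For $\nu=\bar\nu$, the atoms \eqref{eq:atoms} satisfy
\begin{equation}\label{eq:L1}
\int_{\RR^D}\Big\|\int G_y\ud\nu-\sum_{j,i}w_{ji}\,G_y(x_{ji})\Big\|_\infty\ud y\le C\delta.
\end{equation}
\end{lemma}

\noindent$\bullet$ {\bf Step 3. A softmax and its implementation.} With $e_{ji}=\|y-x_{ji}\|^2/(2\sigma^2)$ and $e_*=\min_{j,i}e_{ji}$, define
\begin{equation}\label{eq:softmax}
(b_0,b)=\sum_{j,i}w_{ji}\,e^{-(e_{ji}-e_*)}\,(1,x_{ji}),\qquad\bar m(y)=\clip_{B_\cM}\Big(\frac{b}{\max\{b_0,\eta\}}\Big).
\end{equation}

\begin{lemma}[Ratio]\label{lem:ratio}
If a nonzero positive measure $\nu$ on $\cM$ and atoms with $x_{ji}\in q_j(Q_j)$ satisfy \eqref{eq:L1}, then $\|\bar m-m_\nu\|_{L^2(\nu*\phi_\sigma)}^2\le CD\delta$.
\end{lemma}

\begin{lemma}[Implementation]\label{lem:implement}
Let the $JN^d$ atoms be those in \eqref{eq:atoms}, or else constants $x_{ji}\in q_j(Q_j)$ and $w_{ji}\in[0,1]$. Then there is $s\in\tF$ such that, for every probability measure $\mu$ on $\cM$ and all $t\in[t_0,T]$,
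\[
h_t\|s(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\le3\sigma^{-2}\|\bar m-m_\mu\|_{L^2(\mu*\phi_\sigma)}^2+CD\delta.
\]
\end{lemma}

\section{Rates of Score and Distribution Estimation}\label{sec:stat}

In this section $\epsilon=n^{-\beta/(d+2\beta)}$, so that $r^{-d}/n=\epsilon^2$. The quantities $1/t_0$ and $e^T$ are at most fixed powers of $n$, and we choose $c$ with $\epsilon^c\le\min\{t_0,e^{-T},1/n\}$.

Besides $\tF$, we consider its two-branch version. Put $t_1=r^2$ and $t_1'=(1-1/n)t_1$, and define
\[
\SW(s_1,s_2)=s_1+\clip_{\chi(t)}(s_2-s_1),\qquad\chi(t)=2R\,\frac{\relu(t-t_1')}{t_1-t_1'},\qquad\tF_2=\{\SW(s_1,s_2):s_1,s_2\in\tF\}.
\]
The switch equals $s_1$ for $t\le t_1'$ and $s_2$ for $t\ge t_1$, and each of its coordinates always lies between those of $s_1$ and $s_2$. Hence $\tF_2$ contains $\tF$. After the weights are reduced as in Lemma~\ref{lem:circuit}, $\tF_2$ is in turn contained in a class \eqref{eq:envelope} with the configuration of Theorem~\ref{thm:approx} and a larger $C$. Both classes depend on $\cM$ and $P$ only through the constants.

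\subsection{Score Estimation}

\begin{theorem}[Score Estimation]\label{thm:score}
Suppose Assumptions~\ref{as:domain} and~\ref{as:density} and condition \eqref{eq:small} hold. The minimizer $\hat s$ over either $\tF$ or $\tF_2$ satisfies
\[
\EE\int_{t_0}^T\|\hat s(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2\ud t\le C\Lambda^CD^2\,n^{-\frac{2\beta}{d+2\beta}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:score}. In \cite{ZHZWC} the integral is divided by $T-t_0$, and the factor is $D^{2\gamma+d+2}$.

\subsection{Distribution Estimation}\label{sec:dist}

\begin{theorem}[Distribution Estimation]\label{thm:dist}
Suppose Assumptions~\ref{as:domain} and~\ref{as:density} and condition \eqref{eq:small} hold. Let $t_0=n^{-\frac{2(\beta+1)}{d+2\beta}}$ and $T=\log n$, and let $\hat s$ be the minimizer over $\tF_2$. Then
\[
\EE\,W_1(\hat P_{t_0},P)\le C\Lambda^CD^{3/2}\max\Big\{n^{-\frac{\beta+1}{d+2\beta}},\,n^{-1/2}\Big\}.
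\]
\end{theorem}

The proof is in Appendix~\ref{app:dist}. For $d\ge2$ the maximum equals its first term. This is the rate of \cite{ZHZWC}, with $D^{3/2}$ in place of $D^{\gamma+d/2+1}$.

\paragraph{Dimension One} For $d=1$ the term $n^{-1/2}$ is the larger one, and it cannot be removed. On the unit circle, the densities $(1\pm n^{-1/2}\cos\theta)/(2\pi)$ have means at distance $n^{-1/2}$ and $\chi^2$-divergence $\mathcal{O}(1/n)$. By Le Cam's two-point bound, every estimator has $W_1$ risk of order at least $n^{-1/2}$ under one of them.

\paragraph{Role of the Switch} The Wasserstein rate is smaller than the square root of the bound in Theorem~\ref{thm:score} by the factor $r$. At small noise this factor comes from the short distance that the sampler travels. At large noise one needs more than a bound on the integrated score error. The derivation in \cite{ZHZWC} appeals at this point to \cite{OAS}, where a separate network is trained on each dyadic time interval. One switch is enough for us. Its only purpose is to keep the minimizer from spending all of its weights on small noise.

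\paragraph{Small Samples} Any $s$ obeying the bound in \eqref{eq:envelope} has $\cR_P(s)\le CD\log^2n$. For $T=\log n$, its Wasserstein error is at most $C\sqrt{nD}\log^{3/2}n$ by \eqref{eq:crude} below. So if $C$ may also depend on $\tau_0$ and $\Gamma$, both theorems hold for all $n\ge3$, without \eqref{eq:small}.

\section{Conclusion}

A linear coordinate localizes the posterior distribution on each patch of the manifold well enough for numerical integration. One formula, \eqref{eq:softmax}, then approximates the denoiser at all noise levels, and the rates of \cite{ZHZWC} follow with powers of $D$ that do not depend on $d$, $\beta$ or the reach. We leave open whether the Wasserstein rate holds for the minimizer over a sparse class with no time switch.

\appendix

\section{Proofs in Section~\ref{sec:structure}}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
(i) The identity $\int G_y\ud P=\sum_k\int G_y\ud P^{(k)}$ gives $\sum_kw_k=1$ and $m_P=\sum_kw_km_{P^{(k)}}$. The points $\Pi_k$ cancel, and what remains is \eqref{eq:tweedie}.

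(ii) The first expression is again \eqref{eq:tweedie}. For the second, insert
\[
\|x-\alpha_tx_0\|^2=\|x-\Pi\|^2+\|\Pi-\alpha_tx_0\|^2+2\langle x-\Pi,\Pi-\alpha_tx_0\rangle
\]
into the integral defining $p_t$, and use $\nabla_x\|x-\Pi(x)\|^2=2(x-\Pi)$ \cite[Theorem~4.8]{Federer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $X\sim P$ and $Y=X+\sigma Z$. Since $\EE[X-m_P(Y)\mid Y]=0$,
\[
m_\nu(Y)-m_P(Y)=\frac{\EE[g(X)(X-m_P(Y))\mid Y]}{\EE[1+g(X)\mid Y]}.
\]
By Jensen's inequality, its mean square is at most $4\xi^2\,\EE\|X-m_P(Y)\|^2$. The conditional mean is the best predictor of $X$, so $\EE\|X-m_P(Y)\|^2\le\EE\|X-Y\|^2=D\sigma^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:approx}}\label{app:approx}

\subsection{Quadrature: Proofs of Lemmas~\ref{lem:quad} and~\ref{lem:moving}}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
On the polydisc $\{u\in\CC^d:\|u-u_j\|_\infty\le2r\}$, each first partial derivative of $q_j$ has norm at most $2+C\Gamma r\le C$. So $q_j$ is $C$-Lipschitz there. Also $\|q_j\|_\infty\le C$ and $|f_j|\le C$ there.

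The set $E_j$ thus has diameter at most $C$. It lies in a translate of the span of the coefficients of $q_j$, whose dimension $k$ is at most $\binom{k_0+d}{d}$. Enclose $E_j$ in a $k$-dimensional cube of side $C$, and use orthonormal coordinates along its edges. The supremum of $\phi_\sigma(y-x)$ over the cube factorizes. Each of the $k$ edge directions integrates to $1+C/(\sqrt{2\pi}\sigma)$, and every other direction integrates to one. Hence $\int\Phi\le\epsilon^{-C}$, which fixes $\eta$.

Write $V=\{v+l\odot z:z\in[-1,1]^d\}$. With $u=v+l\odot z$, the integrand extends to an entire function of $z\in\CC^d$. If $\|z\|_\infty\le2$, then $u$ lies in the above polydisc and $\|\operatorname{Im}u\|\le C\omega\sigma$. Since $q_j(\operatorname{Re}u)$ is real, $\|\operatorname{Im}q_j(u)\|\le C\omega\sigma$. Therefore
\[
|\phi_\sigma(y-q_j(u))|=\phi_\sigma\big(y-\operatorname{Re}q_j(u)\big)\exp\Big(\frac{\|\operatorname{Im}q_j(u)\|^2}{2\sigma^2}\Big)\le e^{C\omega^2}\Phi(y)\le\epsilon^{-C}\Phi(y).
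\]
By Cauchy's estimates, the coefficient of $z^\theta$ in each coordinate of the integrand is at most $2^{-|\theta|}\epsilon^{-C}\Phi(y)$ in modulus. The terms with $\max_i\theta_i<N$ integrate to zero against $\lambda-\lambda'$. The other terms sum to at most $d\,2^{d-N}\epsilon^{-C}\Phi(y)$ on $[-1,1]^d$. It suffices to take for $N$ a large constant multiple of $\log(1/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moving}]
We have $\int G_y\ud\bar\nu=\sum_j\int_{Q_j}f_j(u)G_y(\psi_j(u))\ud u$ and $\sum_j\int_{Q_j}|f_j|\le C$. We make three changes to this sum and bound the cost of each in \eqref{eq:L1}.

First, replace $\psi_j$ by $q_j$. Since $\int|\phi_\sigma(y-x)-\phi_\sigma(y-x')|\ud y\le\|x-x'\|/\sigma$, the cost is at most $C\epsilon^{3c}(1+1/\sigma)\le C\delta$ by \eqref{eq:taylor}.

Second, replace $Q_j$ by $V_j(y)$. Fix $u$, and integrate in $y$ by substituting $y=q_j(u)+\sigma Z$. By \eqref{eq:taylor},
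\[
A_j^\top y-u=\sigma A_j^\top Z,
\]
and $A_j^\top Z$ is standard Gaussian in $\RR^d$. So the cost is at most $C\max_j\PP(\|A_j^\top Z\|_\infty>\omega)\le Ce^{-\omega^2/2}=C\delta$.

Third, replace Lebesgue measure on $V_j(y)$ by the Gauss--Legendre rule. By Lemma~\ref{lem:quad}, applied for each $y$, the cost is at most $\eta\int\Phi\le\delta$. The result is $\sum_{j,i}w_{ji}G_y(x_{ji})$.
\end{proof}

\subsection{Softmax Network: Proofs of Lemmas~\ref{lem:ratio} and~\ref{lem:implement}}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Fix $y$. Put $p=(\nu*\phi_\sigma)(y)>0$ and $\varphi=\max_{j,i}\phi_\sigma(y-x_{ji})\le\Phi(y)$, so that $\varphi\cdot(b_0,b)=\sum_{j,i}w_{ji}G_y(x_{ji})$. Let $p'=\varphi\max\{b_0,\eta\}$. Because $p>0$, we have $|p'-p|\le|\varphi b_0-p|+\eta\Phi(y)$. By \eqref{eq:L1} and Lemma~\ref{lem:quad}, the error
\[
\mathcal{E}(y)=\|(p',\varphi b)-(p,p\,m_\nu)\|_\infty
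\]
has integral at most $C\delta$. Both $\bar m$ and $m_\nu$ lie in $[-B_\cM,B_\cM]^D$, and clipping does not increase the distance to $m_\nu$. Hence
\[
p\|\bar m-m_\nu\|_\infty\le p'\|\bar m-m_\nu\|_\infty+2B_\cM\mathcal{E}\le\|\varphi b-p'm_\nu\|_\infty+2B_\cM\mathcal{E}\le(1+3B_\cM)\mathcal{E}.
\]
Now use $\|\bar m-m_\nu\|^2\le2B_\cM D\|\bar m-m_\nu\|_\infty$ and integrate in $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Let $s^\circ=(\alpha_t\bar m(x/\alpha_t)-x)/h_t$. Formulas \eqref{eq:atoms} and \eqref{eq:softmax} express $s^\circ$ as a circuit in $(x,\alpha_t,h_t)$, in the sense of Appendix~\ref{app:circuit}. Indeed, the only divisions and square roots are of $\alpha_t$, $h_t$ and $\max\{b_0,\eta\}$. These are at least $\epsilon^C$, and $u^{-1}=(u^{-1/2})^2$ and $u^{1/2}=u\cdot u^{-1/2}$. Minima, maxima and projections onto intervals are built from affine and ReLU gates. The polynomials have bounded degree in $d$ variables, and bounded coefficients as functions of $(u-u_j)/r$.

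Each atom takes size $CD$, so the circuit has size at most $CDJN^d$. Its depth is bounded, except for a binary tree of depth $C\Lambda$ that computes $e_*$. For $\|x\|_\infty\le D/\delta$ and $t\in[t_0,T]$, all coefficients and values are at most $H=(D/\epsilon)^C$. Lemma~\ref{lem:circuit} gives a network $s'$ with $\|s'-s^\circ\|_\infty\le\delta$ on this set.

Let $\kappa$ be the piecewise linear function of $h_t$ that interpolates $\omega/\sqrt{h_t}$ at the powers of $1/2$. Then $\omega/\sqrt{h_t}\le\kappa\le2\omega/\sqrt{h_t}$, and $C\Lambda$ neurons compute $\kappa$ exactly on $[h_{t_0},1]$. Set $s=\clip_\kappa(s')$. After the new weights are reduced as in Lemma~\ref{lem:circuit}, $s$ belongs to $\tF$ with the stated configuration.

With $s^*=\nabla\log\mu_t$, the triangle inequality in $L^2(\mu_t)$ gives
\[
\|s-s^*\|\le\|\clip_\kappa(s')-\clip_\kappa(s^\circ)\|+\|s^\circ-s^*\|+\|\clip_\kappa(s^*)-s^*\|.
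\]
Markov's inequality gives $\mu_t(\|x\|_\infty>D/\delta)\le C\delta^2$, so the square of the first term is at most $D\delta^2+CD\kappa^2\delta^2\le CD\delta/h_t$. By \eqref{eq:tweedie}, the square of the second is $\|\bar m-m_\mu\|_{L^2(\mu*\phi_\sigma)}^2/(h_t\sigma^2)$. Since $s^*(X_t)=-\EE[Z\mid X_t]/\sqrt{h_t}$, Jensen's inequality bounds the square of the third by $D\,\EE[\relu(|Z_1|-\omega)^2]/h_t\le D\delta/h_t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:approx} and Proposition~\ref{prop:any}}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Use the atoms \eqref{eq:atoms}. Since $P\le2\bar\nu$, Lemmas~\ref{lem:moving}, \ref{lem:ratio} and~\ref{lem:stable} give
\[
\|\bar m-m_P\|_{L^2(P*\phi_\sigma)}^2\le CD\delta+CD\epsilon^2\sigma^2\le CD\epsilon^2\sigma^2,
\]
where we used $\delta\le\epsilon^c\sigma^2$ and $c\ge2$. Lemma~\ref{lem:implement} finishes the proof.
\end{proof}

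\begin{proof}[Proof of Proposition~\ref{prop:any}]
The sets $\psi_j(Q_j)$ cover $\cM$, so $\mu=\sum_j(\psi_j)_\#\lambda_j$ for positive measures $\lambda_j$ on $Q_j$. By Carath\'eodory's theorem, there is a positive measure on $Q_j$ with $N^d$ nodes $u_{ji}$ and weights $w_{ji}\in[0,1]$ that agrees with $\lambda_j$ on all polynomials of degree less than $N$ in each variable. Put $x_{ji}=q_j(u_{ji})$.

If $t\ge r^2$, then $\sigma\ge r$, and Lemma~\ref{lem:quad} applies with $V=Q_j$ and $f=1$. The first and third changes in the proof of Lemma~\ref{lem:moving} then give \eqref{eq:L1} for $\nu=\mu$. Apply Lemmas~\ref{lem:ratio} and~\ref{lem:implement}, and use $\delta\le\epsilon^c\sigma^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:stat}}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

Write $\cR=\cR_P$ and $\|s\|_x^2=\int_{t_0}^T\EE\|s(\alpha_tx+\sqrt{h_t}Z,t)\|^2\ud t$. We have $\int_{t_0}^T\mathrm{d}t/h_t\le C\Lambda$. So $\cR(\bar s)\le CD\Lambda\epsilon^2$ by Theorem~\ref{thm:approx}, and $0\le\ell\le\bar\ell:=CD\Lambda^2$ on the class by \eqref{eq:envelope}. Factoring a difference of squares gives
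\begin{equation}\label{eq:losslip}
|\ell(x;s)-\ell(x;s')|\le2\bar\ell^{1/2}\|s-s'\|_x.
\end{equation}

Let $L,W,S$ be the parameters of a class \eqref{eq:envelope} that contains $\tF_2$. If the weights of two of its networks differ by at most $\zeta$, induction on the layers shows that their outputs at an input $z$ differ by at most $\zeta L(2W+2)^L\max\{1,\|z\|_\infty\}$ in each coordinate. There are at most $(L(W+1)^2)^S$ choices for the nonzero positions. For each choice, cut the parameter range into cubes of side $\zeta=(WDn)^{-CL}$, and keep one network from each cube that meets the class of the theorem. By \eqref{eq:losslip}, this gives a subset $\mathcal{N}$ of that class, with $\log|\mathcal{N}|\le CS\Lambda^C$, such that every $\ell(\cdot\,;s)$ is within $1/n$, uniformly on $\cM$, of the loss of a member of $\mathcal{N}$.

Let $g_s=\ell(\cdot\,;s)-\ell(\cdot\,;\bar s)$. Under $P$, \eqref{eq:vincent} and \eqref{eq:losslip} give
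\[
|g_s|\le\bar\ell,\qquad\EE g_s=\cR(s)-\cR(\bar s),\qquad\EE g_s^2\le8\bar\ell\,\big(\cR(s)+\cR(\bar s)\big).
\]
Take $\theta=1/(16\bar\ell)$. From $e^{-u}\le1-u+u^2$ for $|u|\le1$ we obtain $\EE e^{-\theta g_s}\le\exp\big(-\frac\theta2(\cR(s)-3\cR(\bar s))\big)$. Let $\mu$ be the empirical distribution, and put
\[
\Xi=\max_{s\in\mathcal{N}}\Big\{\tfrac12\big(\cR(s)-3\cR(\bar s)\big)-\int g_s\ud\mu\Big\}.
\]
Independence gives $\EE e^{n\theta\Xi}\le|\mathcal{N}|$, so $\EE\,\Xi\le\log|\mathcal{N}|/(n\theta)$. Since $\hat s$ is a minimizer, $\int g_{\hat s}\ud\mu\le0$. Passing to the member of $\mathcal{N}$ that represents $\hat s$, we conclude that
\[
\EE\,\cR(\hat s)\le3\cR(\bar s)+\frac{32\bar\ell\log|\mathcal{N}|+3}{n}\le C\Lambda^CD^2\epsilon^2.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

Here $t_0=\epsilon^2r^2<t_1'$, and the first term of the claimed rate is $\epsilon r$. We need two facts about the sampler.

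The first is Girsanov's formula; see \cite{HP} and \cite[Section~5]{CCL}. Fix the data, let $X_0\sim\mu$ for any probability measure $\mu$ on $\cM$, and let $u\in[t_0,T]$. The reversed forward process solves \eqref{eq:sampler} with $\nabla\log\mu_t$ in place of $\hat s$ and with initial law $\mu_T$. Both drifts are Lipschitz in $x$, uniformly on $[t_0,T]$. The relative entropy of the law of $(X_t)_{u\le t\le T}$ with respect to that of $(\hat X_t)_{u\le t\le T}$ is therefore at most ${\rm KL}(\mu_T\,\|\,{\sf N}(0,I_D))$ plus half the integrated squared difference of the drifts. By convexity and the formula for two Gaussians, the first term is at most $CDe^{-T}$. The squared Hellinger distance $\Hel^2(\pi,\pi')=\int(\sqrt{\mathrm{d}\pi}-\sqrt{\mathrm{d}\pi'})^2$ is at most the relative entropy. So the two path laws, and all their marginals, satisfy
\begin{equation}\label{eq:girsanov}
\Hel^2\le\frac{CD}{n}+\frac12\int_u^T\|\hat s(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\ud t.
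\end{equation}

The second is variation of constants. For $t<t'$,
\begin{equation}\label{eq:duhamel}
\hat X_t=e^{(t'-t)/2}\hat X_{t'}+\int_t^{t'}e^{(v-t)/2}\hat s(\hat X_v,v)\ud v+\sqrt{e^{t'-t}-1}\,Z,
\end{equation}
with $Z$ independent of $\hat X_{t'}$. Take $t'=T$, merge the two Gaussian terms, and use $\|\hat s(\cdot,v)\|\le2\omega\sqrt{D/h_v}$. For a standard Gaussian vector $Z'$, this gives
\begin{equation}\label{eq:crude}
\|\hat X_t\|\le\sqrt n\,\big(C\sqrt D\log^{3/2}n+2\|Z'\|\big).
\end{equation}
In Steps 1 and 2, $\mu$ is the empirical distribution.

\medskip
\noindent$\bullet$ {\bf Step 1. Down to time $t_1$, the sampler follows the empirical distribution.} Write $\hat s=\SW(\hat s_1,\hat s_2)$, and compare it with $s'=\SW(\hat s_1,s_\mu)$, where $s_\mu$ is given by Proposition~\ref{prop:any}. By \eqref{eq:vincent}, $\cR_\mu(\hat s)\le\cR_\mu(s')$. The two networks agree for $t\le t_1'$, so this part of the integral cancels. The interval $[t_1',t_1]$ has length $t_1/n$, and the squared error of $s'$ on it is at most $CD\omega^2/t_1$. For $t\ge t_1$ we have $s'=s_\mu$, with squared error at most $CD/(nh_t)$. Hence
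\[
\int_{t_1}^T\|\hat s(\cdot,t)-\nabla\log\mu_t\|_{L^2(\mu_t)}^2\ud t\le\frac{CD\Lambda}{n}.
\]
By \eqref{eq:girsanov}, the laws $\pi=\mu_{t_1}$ and $\pi'=\hat P_{t_1}$ satisfy $\Hel^2\le CD\Lambda/n$. Their densities obey $|\pi'-\pi|\le2\sqrt\pi\,|\sqrt{\pi'}-\sqrt\pi|+(\sqrt{\pi'}-\sqrt\pi)^2$. Thus, for every $\varrho>0$,
\[
W_1(\pi',\pi)\le\int\|x\|\ud|\pi'-\pi|\le2\Hel\Big(\int\|x\|^2\ud\pi\Big)^{1/2}+\varrho\,\Hel^2+\int\relu(\|x\|-\varrho)\ud(\pi+\pi').
\]
The second moment is at most $CD$. A sample from $\pi$ also satisfies the bound \eqref{eq:crude}. Take $\varrho=C\sqrt{nD}\log^{3/2}n$ with $C$ large, so that the last integral is at most $C/n$ by Gaussian concentration. We obtain
\begin{equation}\label{eq:step1}
W_1(\hat P_{t_1},\mu_{t_1})\le C\Lambda^CD^{3/2}n^{-1/2}.
\end{equation}

\noindent$\bullet$ {\bf Step 2. The smoothed empirical distribution is accurate.} For $0<\sigma\le2$, put $\Delta_\sigma=(\mu-P)*\phi_\sigma$ and $\chi_\sigma^2=\int\Delta_\sigma^2/(P*\phi_\sigma)$. The charts are $2$-Lipschitz, so $\cM$ splits into at most $C\sigma^{-d}$ sets of diameter at most $\sigma$. If $U$ is one of them, $P(U)>0$ and $x\in U$, then Jensen's inequality gives
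\[
\int\frac{\phi_\sigma(y-x)^2}{(P*\phi_\sigma)(y)}\ud y\le\frac1{P(U)^2}\int_U\int\frac{\phi_\sigma(y-x)^2}{\phi_\sigma(y-x')}\ud y\ud P(x')\le\frac{e}{P(U)},
\]
because the inner integral equals $e^{\|x-x'\|^2/\sigma^2}$. Since $\EE\Delta_\sigma(y)^2\le n^{-1}\int\phi_\sigma(y-x)^2\ud P(x)$, it follows that $\EE\chi_\sigma^2\le C\sigma^{-d}/n$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. By the Cauchy--Schwarz inequality,
\[
\int f\,(\Delta_\sigma-\Delta_{2\sigma})=\int(f-f*\phi_{\sqrt3\sigma})\,\Delta_\sigma\le\sqrt{3D}\,\sigma\chi_\sigma\qquad\text{and}\qquad\int f\Delta_\sigma\le C\sqrt D\,\chi_\sigma.
\]
Start from $\sigma=\sqrt{e^{t_1}-1}\in[r,2r]$ and double it until it lies in $[1,2]$. Use the first bound for each doubling and the second at the end. Rescaling by $\alpha_{t_1}\le1$ does not increase $W_1$, and $r^{1-d/2}n^{-1/2}=\epsilon r$. Therefore
\begin{equation}\label{eq:step2}
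\EE\,W_1(\mu_{t_1},P_{t_1})\le C\Lambda\sqrt{D/n}\,\max\{r^{1-d/2},1\}=C\Lambda\sqrt D\max\{\epsilon r,n^{-1/2}\}.
\end{equation}

\noindent$\bullet$ {\bf Step 3. From $t_1$ to $t_0$, the sampler moves little.} Now let $X_0\sim P$, and let $\pi$ and $\pi'$ be the laws of $(X_{t_1},X_{t_0})$ and $(\hat X_{t_1},\hat X_{t_0})$. By \eqref{eq:girsanov} and Theorem~\ref{thm:score}, $\EE\,\Hel(\pi,\pi')\le C\Lambda^CD\epsilon$.

Put $a=e^{(t_1-t_0)/2}\le2$ and $g(x,x')=\|x'-ax\|$. Under $\pi$, the vector $x'-ax$ is centered Gaussian with covariance $(a^2-1)I_D$. Under $\pi'$, by \eqref{eq:duhamel}, it is such a vector plus a drift of norm at most $C\omega\sqrt{Dt_1}$. So $g$ has $L^2$ norm at most $C\omega\sqrt D\,r$ under both laws. For a $1$-Lipschitz $f$ we have $|f(x')-f(ax)|\le g(x,x')$. With the Cauchy--Schwarz inequality, this yields
\[
W_1(\hat P_{t_0},P_{t_0})\le2W_1(\hat P_{t_1},P_{t_1})+\int g\ud|\pi'-\pi|\le2W_1(\hat P_{t_1},P_{t_1})+C\omega\sqrt D\,r\,\Hel(\pi,\pi').
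\]
Finally, $W_1(P_{t_0},P)\le\EE\|X_{t_0}-X_0\|\le C\sqrt{Dt_0}=C\sqrt D\,\epsilon r$. Take expectations and insert \eqref{eq:step1} and \eqref{eq:step2}.\hfill$\square$

\section{Auxiliary Lemma}\label{app:circuit}

The following lemma collects standard network constructions; compare \cite[Appendix~F]{OAS}. Given $H\ge4$, a \emph{circuit} is an acyclic computation whose gates are affine functions, $\relu$, the product of two numbers, $u\mapsto e^{-\relu(u)}$, and $u\mapsto\max\{u,1/H\}^{-1/2}$. Its size is the number of its gates and wires.

\begin{lemma}\label{lem:circuit}
Consider a circuit of size $S_0\le H$ and depth $L_0$. Suppose that its coefficients, and the values of its inputs and gates on a set $\mathcal{X}$, are at most $H$ in magnitude. For $\zeta\in(0,1)$, there is a ReLU network with weights bounded by $2$ that approximates every output within $\zeta$ on $\mathcal{X}$. Its depth is at most $M=C(L_0\log(H/\zeta))^C$, and it has at most $S_0M$ neurons and nonzero parameters. Here $C$ is an absolute constant.
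\end{lemma}

\begin{proof}
For arguments in $[-2H,2H]$, every gate is $H^2$-Lipschitz in the maximum norm. Replace each gate by a function that is within $\zeta'=\zeta(2H^2)^{-L_0}$ of it on this range. By induction, the error at depth $k$ is at most $(2H^2)^k\zeta'\le\zeta$, and all arguments stay in the range. So it is enough to approximate single gates. Values are carried across layers by $u=\relu(u)-\relu(-u)$.

On $[-1,1]^2$, the product is computed within $\xi$ by a ReLU network of size $\mathcal{O}(\log(2/\xi))$ with bounded weights \cite[Proposition~3]{Yarotsky}. After rescaling, this handles all circuits that use only the first three kinds of gates. Each of the other two gates is within $\zeta'/2$ of such a circuit, of size $\mathcal{O}(\log(H/\zeta'))$ and with values at most $H^C$:
\begin{itemize}
\item For $u\ge0$ we have $|e^{-u}-\relu(1-2^{-k}u)^{2^k}|\le2^{-k}$, and the power takes $k$ squarings.
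\item For $u\in[1/H,2H]$, iterate $v\mapsto v(3-uv^2)/2$ from $v=(2H)^{-1/2}$. The quantity $z=v\sqrt u$ starts in $[1/(2H),1]$. One step replaces $1-z$ by $(1-z)^2(1+z/2)$, which lies in $[0,(1-z)^{3/2}]$. After $k$ steps, $|v-u^{-1/2}|\le\sqrt H\exp(-(3/2)^k/(2H))$.
\end{itemize}
Approximate these two circuits within $\zeta'/2$ by the case already handled.

All weights are now at most $2^k$ for some $k\le C\log H$. Divide the parameters of each layer by $2^k$, and follow that layer by $k$ layers that double each value. The function is unchanged, and the weights become at most $2$.
\end{proof}

\end{document}
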